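\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{The $1-1/e$ Threshold for Delay-Constrained Savings on Heterogeneous Spot Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a polynomial-time scheduler can save by running a stream of delay-sensitive jobs on heterogeneous spot instances in place of on-demand ones. Jobs differ in length, on-demand price and the instances they can use, and each job class has its own target for expected delay. Spot instances share one price, and moving a job between instances is free. Arrivals and availability may be arbitrarily correlated, provided their future can be simulated given their past. We give a policy that meets every delay target and earns a $1-1/e$ fraction of the savings of the optimal online policy, up to an additive $\eps$ per unit of work. It runs in polynomial time for each fixed $\eps$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constant cannot be improved, even for unit jobs, one class and IID arrivals. For unit jobs and independent Poisson streams, a linear program attains $1-1/e$ with no additive loss and with arbitrary spot prices.
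\end{abstract}

\section{Introduction}

Spot instances cost a fraction of the on-demand price, but they come and go at the provider's discretion. A tenant can capture more of the discount by letting jobs wait, which trades cost against delay. In practice the tenant draws on many pools, one for each instance type and region \cite{skynomad}. A job fits only some of these pools, may be preempted several times, and competes with jobs of different urgency.

Prior works \cite{cantbelate,ross} treat a single job with a deadline. Bhuyan, Bhatia, Kodialam and Lakshman \cite{source} formulate the problem for a \textit{stream} of jobs under an average delay constraint. They consider identical jobs, one pool and renewal arrivals, and they list priorities, deadlines and multiple tiers as future directions. With these features the system no longer reduces to one queue length. The scheduler must decide which jobs deserve the delay budget and which job gets each instance, while forecasting both supply and competition. We ask \textit{what fraction of the optimal savings an efficient scheduler can guarantee}.

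\textbf{\textit{Main Contributions:}} We show that the answer is $1-1/e$. Our model has preemptible jobs of different lengths, arbitrary compatibility, per-class targets for expected delay and optional hard deadlines. It assumes a common spot price and free switching. Given a simulator of the input, whose law is otherwise arbitrary, our policy meets all constraints and earns $1-1/e$ of the optimal online savings, up to an additive $\eps$ per unit of work (Theorem \ref{thm:main}). Its running time is polynomial for fixed $\eps$, with a large exponent.

No polynomial-time policy has a better constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if a small additive loss is allowed (Theorem \ref{thm:hard}). The hard instances have unit jobs, one class and IID arrivals. So compatibility alone forces the factor $1-1/e$, and long jobs, priorities, deadlines and correlations do not lower it.

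The policy comes from a reduction to single-job problems (Theorem \ref{thm:bids}). Each job draws a random bid, which fixes its priority, and then plans its own waiting. A job's best plan depends on the plans of other jobs, including those yet to arrive. We break this circularity by letting it assume that all jobs with the same bid wait as long as they can. This pessimism costs only $\eps$ per unit of work.

Finally, for unit jobs and independent Poisson streams, we obtain the factor $1-1/e$ from one linear program, with no additive loss and with any number of price tiers (Theorem \ref{thm:poisson}).

\section{Model and Preliminaries}
\subsection{Analytical model}

Time is slotted, and jobs and spot instances appear in slots $1,\dots,H$. At the start of a slot the scheduler sees the new jobs, the spot instances available in that slot, the jobs each of them is compatible with, and any side information. One spot instance in one slot is called a \textit{unit} and costs $1$. The whole sequence of observations is the \textit{input}, and the part seen so far is the \textit{history}. The input has an arbitrary law and is not affected by the scheduler.

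Job $j$ reveals on arrival its integer length $\ell_j\ge1$, its on-demand price $k_j\in[1,k]$ per slot, where $k>1$, its class $c(j)$, and an integer cap $X_j$ on its waiting time. In each slot an unfinished job runs on a compatible unit, runs on-demand, or waits. A unit serves at most one job, and switching is free. The job finishes after $\ell_j$ running slots. Its delay $T_j$ is its number of waiting slots and must satisfy $T_j\le X_j$, which expresses a hard deadline. Waiting after slot $H$ is useless, so we take $X_j\le H$, with $X_j=H$ meaning no deadline.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|}
\hline
\textbf{Notation} & \textbf{Entity}\\
\hline
$\ell_j$, $X_j$ & length and waiting cap of job $j$\\
$v_j$ & normalized saving per unit used by job $j$\\
$S_j$, $T_j$ & units used and slots waited by job $j$\\
$R$ & expected total savings\\
$D_c$, $\Delta_c$ & expected total delay of class $c$, and its budget\\
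$w$ & expected total work\\
$M$ & bound on the size of the instance\\
$\gamma$ & $1-1/e$\\
\hline
\end{tabular}
\caption{Notations}
\end{table}

Let $v_j=(k_j-1)/(k-1)\in[0,1]$, and let $S_j$ be the number of units that job $j$ uses. The total cost is $\sum_jk_j\ell_j-(k-1)\sum_jv_jS_j$. Minimizing expected cost therefore means maximizing the \textit{savings} $R=\E\sum_jv_jS_j$.

Class $c$ has target average delay $\delta_c>0$. Its budget $\Delta_c$ is $\delta_c$ times its expected number of jobs. Writing $D_c=\E\sum_{j:c(j)=c}T_j$, our benchmark is
\[
\OPT=\sup\{R:\ D_c\le\Delta_c\text{ for all }c\}.
\]
The supremum is over all randomized online policies that respect the caps, with full knowledge of the law and unlimited computation. Expectations include the policy's own randomness. One class of identical unit jobs and one pool give the slotted form of the problem in \cite{source}.

Let $w=\E\sum_j\ell_j$, so that $\OPT\le w$. Let $M\ge2$ bound $H$, all lengths, all $1/\Delta_c$, and the numbers of jobs, classes and instances per slot. The scheduler is given $M$, $w$, the budgets and a \textit{simulator}. From any history and a random seed, the simulator returns an input drawn from the conditional law given that history. Renewal and Markov-modulated models with known parameters have simple simulators. A simulator call or an arithmetic operation counts as one step.

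\subsection{Savings for a general system}

\begin{theorem}\label{thm:main}
Consider the model above, with any input law. For every $\eps\in(0,1)$ there is an online policy that runs in $M^{O(1/\eps^5)}$ steps, respects all caps, has $D_c\le\Delta_c$ for every class, and earns
\[
R\ \ge\ (1-1/e)\,\OPT-\eps w .
\]
\end{theorem}

The delay targets are met without any relaxation, and the exponent does not depend on the horizon or on the numbers of pools, classes and competing jobs. The error becomes multiplicative whenever $\OPT$ is a constant fraction of $w$.

We prove the theorem in the next two sections. There we take $1/\eps$ to be an integer and obtain the error $9\eps w$, which suffices after rescaling $\eps$.

\section{Scheduling under a price for delay}

In this section the budgets are replaced by prices. A waiting slot of class $c$ costs $\theta_c\in(0,M^3]$, and we write $\theta_j$ for $\theta_{c(j)}$.

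\subsection{Wait plans}

A job has \textit{age} $1$ in its arrival slot. A \textit{plan} for job $j$ is a sequence of integers
\[
0\le I(1)\le I(2)\le\dots\le X_j ,
\]
where $I(i)$ is the total waiting allowed up to age $i$. Its final value is $I(\infty)$. A constant plan is the maximal wait-time of \cite{source}. An \textit{online} plan chooses $I(i)$ from the history at age $i$ and private random bits. It does not look at what other jobs are doing.

Fix the input, and fix an order on the units of each slot. Suppose a set $\B$ of units is blocked. The job has an \textit{offer} in a slot if some compatible unit of that slot lies outside $\B$. While unfinished, it takes the first such unit. Without an offer it waits if its plan allows, and otherwise runs on-demand. Let $S(\B,I)$ be the number of units it takes, and let $F(\B,I)$ be the union of $\B$ and these units.

Let $N(i)$ count the ages up to $i$ with no offer. The waiting up to age $i$ satisfies $d(0)=0$ and
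\begin{equation}\label{eq:d}
d(i)=\min\{d(i-1)+N(i)-N(i-1),\ I(i)\}.
\end{equation}
The job finishes at the first age $C$ with $C-d(C)=\ell_j$, having run on-demand $N(C)-d(C)$ times. Unrolling \eqref{eq:d} gives
\begin{equation}\label{eq:S}
S(\B,I)=\ell_j-\max_{i\le C}\,\big(N(i)-I(i)\big)^+ .
\end{equation}

\begin{lemma}\label{lem:mono}
Let $\B\subseteq\B'$ and $I\le I'$. Then
\begin{enumerate}
\item[(a)] $F(\B,I)\subseteq F(\B',I')$;
\item[(b)] $S(\B,I)\ge S(\B',I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every offer under $\B'$ is also an offer under $\B$. Induction in \eqref{eq:d} gives $d\le d'$, and hence $C\le C'$.

For (a), take a unit that is used under $(\B,I)$ and is not in $\B'$. It is the first compatible unit of its slot outside $\B$, so it is also the first outside $\B'$. Since $C\le C'$, it is used under $(\B',I')$ too. For (b), put $I'=I$ and use $N\le N'$ and $C\le C'$ in \eqref{eq:S}.
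\end{proof}

\subsection{Plans with few decisions}

A general plan makes a decision in every slot. We now show that a constant number of decisions is enough. For job $j$ put
\[
\alpha=\lceil\eps\ell_j\rceil,\qquad \beta=\lceil\eps\ell_j/\theta_j\rceil .
\]
A \textit{block plan} divides the ages into consecutive blocks. Each is either a \textit{run block} of $\alpha$ slots or a \textit{wait block} of $\beta$ slots, chosen online in its first slot. At most $1/\eps^2$ wait blocks are allowed, and the sequence ends once the run blocks contain at least $\ell_j$ slots. If $m(i)$ of the first $i$ ages lie in wait blocks, the plan is $I(i)=\min\{m(i),X_j\}$.

Blocks only determine the allowance, and the job still behaves as described above. Since $d\le m$, it has finished by the end of the last block. A block plan makes at most $K=2/\eps^2$ binary decisions.

\begin{lemma}\label{lem:track}
Fix a deterministic online policy $\pi$ that respects the caps. Let $\Sp_j^*$ be the set of units it gives to job $j$, and let $T_j^*$ be the job's delay. There is an online block plan $I$ such that, for every input, every $\B$ and every $g\in[0,1]$,
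\begin{multline*}
g\,S(\B,I)-\theta_jI(\infty)\\
\ge g\,|\Sp_j^*\setminus\B|-(1+\eps)\theta_jT_j^*-2\eps\ell_j .
\end{multline*}
\end{lemma}

Thus a job that copies the waiting of $\pi$ loses little more than those of its units that are blocked. One plan works for all $\B$.

\begin{proof}
Let $I^*(i)$ be the waiting of $j$ under $\pi$ up to age $i$. It is determined by the history at that age. Make a block starting at age $i$ a wait block exactly when $m(i-1)<I^*(i)$ and the limit on wait blocks has not been reached. Then $m(\infty)\le T_j^*+\beta-1$, so
\begin{equation}\label{eq:charge}
\theta_jI(\infty)\le\theta_jT_j^*+\eps\ell_j .
\end{equation}
If $\theta_jT_j^*>\ell_j/\eps$, then $g|\Sp_j^*|\le\ell_j<\eps\theta_jT_j^*$, and \eqref{eq:charge} gives the claim.

Otherwise $T_j^*\le\beta/\eps^2$, so the limit on wait blocks never binds. The deficit $I^*(i)-m(i)$ is then at most $0$ in the first slot of a run block, and at most $\alpha-1\le\eps\ell_j$ throughout that block. It does not grow during a wait block. As $I^*\le X_j$, we get $I(i)\ge I^*(i)-\eps\ell_j$ for all $i\le C$.

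Let $G=|\Sp_j^*\setminus\B|$. These $G$ units lie in distinct slots, and the job has an offer in each of them. If it finishes no earlier than under $\pi$, it takes a unit in all these slots, so $S(\B,I)\ge G$.

Suppose it finishes earlier. The policy $\pi$ runs $j$ in at most $\ell_j-G$ slots without an offer. Hence $N(i)\le I^*(i)+\ell_j-G$ for $i\le C$, and \eqref{eq:S} gives $S(\B,I)\ge G-\eps\ell_j$. In both cases \eqref{eq:charge} completes the proof.
\end{proof}

\subsection{Random bids}

The bid \textit{levels} are $0,\eps,\dots,1-\eps$. Let $L_j=\lfloor\gamma v_j/\eps\rfloor$. Using its own independent uniform variable $\xi_j$, job $j$ draws the bid $b_j=b$ with probability
\begin{equation}\label{eq:bid}
p_{j,b}=\frac{\eps}{v_j-b},\qquad b=0,\eps,\dots,(L_j-1)\eps ,
\end{equation}
and $p_{j,b}=0$ at the other levels. These probabilities sum to at most $\int_0^{\gamma v_j}dx/(v_j-x)=1$ when $v_j>0$. With the remaining probability the job makes no bid and runs entirely on-demand.

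Bids are never paid. They set priorities: a higher bid goes first, and ties go by order of arrival. A job that bids $b$ follows an online block plan $I_{j,b}$. We define these plans from the highest level down.

Suppose the plans above level $b$ are defined. Start from the empty set and apply the maps $F$ of the jobs with bids at least $b$, in priority order, as follows:
\begin{itemize}
\item a job $i$ with $b_i>b$ uses its plan $I_{i,b_i}$;
\item a job $i$ with $b_i=b$ uses the constant plan $X_i$.
\end{itemize}
Call the resulting set of units $\B_b$. Let $\B_b^{-j}$ be the set obtained when job $j$ is skipped, with the input and all other plans unchanged. The \textit{planning payoff} of job $j$ at level $b$ is
\begin{equation}\label{eq:U}
U_{j,b}(I)=(v_j-b)\,S(\B_b^{-j},I)-\theta_jI(\infty).
\end{equation}
It involves only the plans of higher levels, and it does not depend on $\xi_j$.

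We call $I_{j,b}$ \textit{good} if its expected payoff is within $\eps$ of that of the best online block plan. Here we condition on the history at the job's arrival and on the random bits of the higher-level plans. The future input and the other bids are averaged over.

\begin{algorithm}[t]
\caption{Random-Bid Policy at Delay Prices $\theta$}\label{alg:bids}
\begin{algorithmic}[1]
\REQUIRE Accuracy $\eps$, prices $\theta$, simulator
\STATE Draw the random bits of all plans (Lemma \ref{lem:compute})
\FOR{each slot}
\STATE Each new job draws a bid from \eqref{eq:bid}
\STATE Unfinished jobs without a bid run on-demand
\FOR{each unfinished bidder $j$, in priority order}
\STATE Update its allowance from the plan $I_{j,b_j}$
\STATE Give it the first free compatible unit, if any
\STATE If there is none, let it wait if its allowance permits, and otherwise run it on-demand
\ENDFOR
\ENDFOR
\end{algorithmic}
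\end{algorithm}

\begin{theorem}\label{thm:bids}
Suppose all plans are good. Let $\pi$ be any online policy that respects the caps, with savings $R^*$ and delays $D_c^*$. Then Algorithm \ref{alg:bids} satisfies
\[
R-\sum_c\theta_cD_c\ \ge\ \gamma R^*-(1+\eps)\sum_c\theta_cD_c^*-5\eps w .
\]
\end{theorem}

The factor $\gamma$ falls on the savings alone. This is what will allow us to meet the delay targets exactly.

\begin{proof}
The inequality is linear in $\pi$, so we may take $\pi$ deterministic. Define $u_j=(v_j-b_j)S_j-\theta_jT_j$, reading both $u_j$ and $b_jS_j$ as $0$ for a job without a bid. Then
\begin{equation}\label{eq:split}
R-\sum_c\theta_cD_c=\E\sum_ju_j+\E\sum_jb_jS_j .
\end{equation}

First, each job does at least as well as it planned. No job is affected by jobs of lower priority, so the outcome of the algorithm is obtained by applying the maps $F$ in priority order. Suppose $b_j=b$. Every job ahead of $j$ appears in the construction of $\B_b^{-j}$, with its true plan or a larger one. By Lemma \ref{lem:mono}(a) and induction, the units these jobs really take lie in $\B_b^{-j}$. Lemma \ref{lem:mono}(b) and $T_j\le I_{j,b}(\infty)$ now give $u_j\ge U_{j,b}(I_{j,b})$. The right side does not depend on $\xi_j$, so
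\[
\E\sum_ju_j\ \ge\ \E\sum_j\sum_bp_{j,b}\,U_{j,b}(I_{j,b}).
\]

Second, we compare with $\pi$. The weights $p_{j,b}$ are known when $j$ arrives. Goodness therefore lets us replace $I_{j,b}$ by the plan of Lemma \ref{lem:track}, at a loss of at most $\eps\le\eps\ell_j$ per job. Apply that lemma with $g=v_j-b$ and $\B=\B_b^{-j}$. Inserting job $j$ only enlarges the blocked set at its position, so Lemma \ref{lem:mono}(a) gives $\B_b^{-j}\subseteq\B_b$. Moreover $p_{j,b}(v_j-b)=\eps$ at each of the $L_j$ levels in \eqref{eq:bid}. Hence
\begin{align*}
\E\sum_ju_j\ge\E\sum_j\Big[&\eps L_j|\Sp_j^*|-\eps\sum_b|\Sp_j^*\cap\B_b|\\
&-(1+\eps)\theta_jT_j^*-3\eps\ell_j\Big].
\end{align*}
We have $\eps L_j\ge\gamma v_j-\eps$ and $|\Sp_j^*|\le\ell_j$, and the sets $\Sp_j^*$ are disjoint. Thus
\begin{multline}\label{eq:util}
\E\sum_ju_j\ge\gamma R^*-(1+\eps)\sum_c\theta_cD_c^*\\
-4\eps w-\eps\,\E\sum_b|\B_b| .
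\end{multline}

Lastly, we count blocked units. A bidder $j$ contributes exactly its true $S_j$ units to $\B_b$ at each of the $b_j/\eps$ levels below its bid. It contributes at most $\ell_j$ units at its own level and none above. So the pessimistic forecast is charged only once per job:
\begin{equation}\label{eq:count}
\eps\sum_b|\B_b|\le\sum_jb_jS_j+\eps\sum_j\ell_j .
\end{equation}
Substitute \eqref{eq:util} and \eqref{eq:count} into \eqref{eq:split}. The terms $b_jS_j$ cancel, and the theorem follows.
\end{proof}

\subsection{Computing the plans}

\begin{lemma}\label{lem:compute}
Algorithm \ref{alg:bids} can be run with good plans in $M^{O(1/\eps^5)}$ steps.
\end{lemma}

We use the sparse sampling method of \cite{kmn}. Its cost depends on the number of decisions and not on the number of possible histories.

\begin{proof}
Fix $j$, $b$ and the random bits of all higher levels. The higher-level plans are then deterministic functions of the input. So $U_{j,b}$ is a deterministic function of the block choices, the input and the variables $\xi_i$. It is bounded in absolute value by $\ell_j+\theta_jH\le2M^4$.

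Form the following decision tree. A node consists of the blocks chosen so far and the history at the first slot of the next block. A choice $a$ leads to the next node, drawn from the conditional law of the input. After the final block it leads to a leaf, which contains the whole input and independent variables $\xi_i$. The value $V$ of a leaf is $U_{j,b}$. At a node, let $Q_a$ be the expected value of the successor under $a$, and let $V=\max_aQ_a$. The value at the root is the best expected payoff of an online block plan.

At a node, draw $n$ independent successors for each allowed choice. Estimate their values recursively, evaluating leaves exactly. Average to obtain $\hat Q_a$, and put $\hat V=\max_a\hat Q_a$. Let $e_i$ be the supremum of $\sum_a\E|\hat Q_a-Q_a|$ over nodes with at most $i$ decisions left, and let $e_0=0$. Since $|\hat V-V|\le\sum_a|\hat Q_a-Q_a|$,
\[
e_i\le2\big(e_{i-1}+2M^4/\sqrt n\big),\quad\text{so}\quad e_K\le2^{K+2}M^4/\sqrt n .
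\]
At each decision the plan runs this procedure with fresh bits and picks the largest $\hat Q_a$. It loses at most $e_K$ in expectation per decision. It is therefore good for $n=(K2^{K+2}M^4/\eps)^2$.

The bits for every level, job index and decision index are drawn once, independently and in advance. They are reused whenever that plan is evaluated, whether on the real input or on a simulated one. A plan thus forecasts exactly the higher-level plans that will be executed, while its own samples are independent of their bits.

Let $t_i$ be the time needed to evaluate all plans of the top $i$ levels on one input. A leaf needs one evaluation of the higher levels, so
\[
t_i\le M^{O(1)}K(2n)^K(t_{i-1}+1)\le M^{O(1/\eps^4)}(t_{i-1}+1).
\]
There are $1/\eps$ levels, which gives the bound.
\end{proof}

\section{Learning the delay prices}

It remains to choose prices that enforce the budgets. We learn them on simulated inputs with the Hedge algorithm \cite{hedge}. Given $r$ experts with gains in an interval of length $G$, Hedge picks a strictly positive probability vector in each round. After $O(G^2\eps^{-2}\log r)$ rounds, its average gain is within $\eps$ of that of the best expert, for every sequence of gains.

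\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $R(\theta)$ and $D_c(\theta)$ for the performance of Algorithm \ref{alg:bids}. Suppose $\sum_c\theta_c\Delta_c\le w$. Then $\theta_c\le M^3$, because $w\le M^2$. Theorem \ref{thm:bids}, applied to all feasible $\pi$, gives
\begin{equation}\label{eq:oracle}
R(\theta)\ge\gamma\OPT-6\eps w+\sum_c\theta_c\big(D_c(\theta)-\Delta_c\big).
\end{equation}

Run Hedge with one expert per class and a dummy expert whose gain is always $0$. When its vector is $q$, set $\theta_c=wq_c/\Delta_c$ and run Algorithm \ref{alg:bids} with fresh bits on a fresh simulated input. Give class $c$ the gain
\[
g_c=\frac1{\Delta_c}\sum_{j:c(j)=c}T_j-1\ \in[-1,M^3].
\]
Its conditional mean is $D_c(\theta)/\Delta_c-1$. So the last sum in \eqref{eq:oracle} is $w$ times the conditional expected gain of Hedge.

Let $\bar\pi$ be the policy that performs this training, picks a round uniformly at random, and runs Algorithm \ref{alg:bids} on the real input at that round's prices. Let $\bar R$ and $\bar D_c$ be its performance, averaged over the training as well. Put
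\[
\rho=\max\{1,\ \max_c\bar D_c/\Delta_c\}\le M^3 .
\]
Some expert has expected average gain $\rho-1$. Averaging \eqref{eq:oracle} over the rounds therefore gives
\[
\bar R\ge\gamma\OPT-7\eps w+(\rho-1)w .
\]
Since $w\ge\gamma\OPT$, it follows that $\bar R/\rho\ge\gamma\OPT-7\eps w$.

Finally, use polynomially many independent simulations of $\bar\pi$ to form an estimate $\hat\rho\ge1$ with $\E|\hat\rho-\rho|\le\eps/M^3\le\eps/\rho$. Run $\bar\pi$ with probability $(1-\eps)/\hat\rho$, and otherwise run every job on-demand at once. As $1/x$ is $1$-Lipschitz on $[1,\infty)$, the overall probability of running $\bar\pi$ lies in $[(1-2\eps)/\rho,\,1/\rho]$. Every budget is met, and the savings are at least $\gamma\OPT-9\eps w$. Algorithm \ref{alg:bids} is run $(M/\eps)^{O(1)}$ times in all, so Lemma \ref{lem:compute} gives the running time.
\end{proof}

\begin{remark}
The result carries over to steady state. Let the input be stationary, with boundedly many arrivals per slot, job rate $\lambda$, lengths at most $\ell$ and targets at most $\delta$. Apply Theorem \ref{thm:main} with fresh bits to consecutive windows of $H$ slots, treating the past as side information.

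A feasible stationary policy, restricted to the jobs and units of one window, is feasible for that window. By Little's law it has on average at most $\lambda(\ell+\delta)$ unfinished jobs when the window ends. The further loss is thus at most $\lambda\ell(\ell+\delta)/H$ per slot.
\end{remark}

\section{Limits of polynomial-time scheduling}

\begin{theorem}\label{thm:hard}
Consider instances with one class, unit lengths, a common on-demand price, no deadlines, and IID slots whose distribution is given explicitly. For every $\eta>0$ there is an $\eps>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy meets the delay target and earns
\[
R\ge(1-1/e+\eta)\,\OPT-\eps w
\]
on all such instances.
\end{theorem}

In these instances, the good policy (when there is one) is a collection of the single-slot queues of \cite{source}. The hard part is choosing which job types get a queue. The reduction adapts Feige's argument for maximum coverage \cite{feige}; see also \cite{bff}.

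We use the following standard consequence of the PCP theorem and parallel repetition \cite{almss,raz,feige}. A \textit{label cover} instance is a biregular bipartite graph on $\U\cup\Y$, with a map $\phi_{uy}:[A]\to[A']$ for each edge. A labeling satisfies the edge $uy$ if $\phi_{uy}$ sends the label of $u$ to the label of $y$. For every $\eta_0>0$ there are constants $A,A'$ for which it is NP-hard to distinguish the following cases:
\begin{itemize}
\item YES: some labeling satisfies all edges;
\item NO: no labeling satisfies more than an $\eta_0$ fraction.
\end{itemize}

\begin{proof}
Assume $\gamma+\eta\le1$. Take a positive rational $\zeta\le\eta/6$, and put $\Gamma=2/\zeta$ and $\eta_0=\zeta/\Gamma^3$.

The job types are the pairs $(u,\sigma)\in\U\times[A]$. A random spot instance consists of a uniform $y\in\Y$ and, for each $\tau\in[A']$, an independent uniform neighbor $u_\tau$ of $y$. It is compatible with $(u,\sigma)$ if $u$ is adjacent to $y$ and $u=u_\tau$ for $\tau=\phi_{uy}(\sigma)$. There are polynomially many spot types, since $A'$ is constant.

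Put $\mu=1/(1+A/\zeta)$, which is a constant, and $\lambda=\mu/(\zeta|\U|)$. Each slot has exactly one arrival. With probability $\mu$ it is a random spot instance, available for that slot only. Each job type arrives with probability $\lambda$. Let $H=\lceil1/(\zeta\lambda)\rceil$, let all $v_j=1$, and let the delay budget be $\Delta=|\U|H$.

\textit{YES case.} Let $\sigma_u$ be the label of $u$ in a satisfying labeling. Keep at most one waiting job of each type $(u,\sigma_u)$ until slot $H$, and run all other jobs on-demand. This meets the budget.

If $y$ has label $\tau$, a spot instance at $y$ is compatible with exactly one kept type, namely that of $u_\tau$. This vertex is uniform in $\U$ by biregularity. So in each slot an empty queue fills with probability $\lambda$, and a full one empties with probability $\zeta\lambda$. A queue is therefore empty at the start of slot $t$ with probability at most $\zeta+(1-\lambda)^{t-1}$. Summing over $t$,
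\begin{equation}\label{eq:yes}
\OPT\ge\mu H(1-2\zeta).
\end{equation}

\textit{NO case.} For a set $Z$ of job types, let $f(Z)$ be the probability that a random spot instance is compatible with some member of $Z$. With $z=|Z|/|\U|$, we claim that
\begin{equation}\label{eq:cover}
f(Z)\le1-e^{-z}+\zeta(1+z).
\end{equation}

Call $\sigma$ a candidate of $u$ if $(u,\sigma)\in Z$. Let $z_y$ be the average number of candidates among the neighbors of $y$, so that $\E_yz_y=z$. Let $h_{y\tau}$ be the fraction of neighbors that have a candidate mapped to $\tau$, and let $h_y=\max_\tau h_{y\tau}$. We have $\sum_\tau h_{y\tau}\le z_y$, and $0\le e^{-h}-(1-h)\le h^2$ on $[0,1]$. Hence
\begin{align*}
f(Z)&=\E_y\Big[1-\prod_\tau(1-h_{y\tau})\Big]\\
&\le\E_y\big[1-e^{-z_y}+\min\{1,z_yh_y\}\big]\\
&\le1-e^{-z}+z/\Gamma+\Gamma\,\E_yh_y .
\end{align*}
The last step uses Jensen's inequality and separates the cases $z_y\ge\Gamma$ and $z_y<\Gamma$.

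To bound $\E_yh_y$, label each $y$ by a maximizing $\tau$, and label each $u$ by a uniform candidate, or arbitrarily if it has none. At most a $z/\Gamma^2$ fraction of the vertices $u$ have more than $\Gamma^2$ candidates. The expected fraction of satisfied edges is thus at least $(\E_yh_y-z/\Gamma^2)/\Gamma^2$. It is also at most $\eta_0$. So $\Gamma\,\E_yh_y\le\zeta+z/\Gamma$, which proves \eqref{eq:cover}.

Now take any feasible policy, and let $Z_t$ be the set of types of the jobs that wait in slot $t-1$. Only these jobs can use a unit in slot $t$, and $Z_t$ is independent of the arrival in that slot. Also $\sum_t\E|Z_t|\le|\U|H$. The bound \eqref{eq:cover} is concave and increasing in $z$, so
\begin{equation}\label{eq:no}
R\le\mu\sum_{t=1}^H\E f(Z_t)\le\mu H(\gamma+2\zeta).
\end{equation}

\textit{Conclusion.} Take $\eps=\zeta\mu$, and note that $w\le H$. By \eqref{eq:yes}, a policy as in the theorem earns at least $\mu H(\gamma+\eta-3\zeta)\ge\mu H(\gamma+3\zeta)$ in the YES case. This exceeds \eqref{eq:no} by $\zeta\mu H$, while the savings in any single run lie in $[0,H]$. A constant number of simulated runs therefore distinguishes the two cases with probability $2/3$.
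\end{proof}

\begin{remark}
Extra delay helps only at an exponential rate. If the policy may exceed the target by a constant factor $s$, then \eqref{eq:cover} applies with average $z$ at most $s$. The same proof, with smaller $\zeta$, rules out every ratio above $1-e^{-s}$.
\end{remark}

\section{Memoryless systems with price tiers}

We now return to the continuous-time, steady-state setting of \cite{source}, with unit jobs and independent Poisson streams. Jobs of type $i$ arrive at rate $\lambda_i$ and belong to class $c(i)$. Instances of pool $p$ arrive at rate $\mu_p>0$, and each serves one waiting job at once or is lost. Serving type $i$ from pool $p$ saves an arbitrary amount $r_{ip}\ge0$, so pools may have different prices.

The objective is the long-run expected savings per unit time. By Little's law, the delay target of class $c$ limits its time-average number of waiting jobs to $\delta_c\sum_{i:c(i)=c}\lambda_i$. Consider the following linear program, in which $x_{ip}=0$ for incompatible pairs:
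\begin{equation}\label{eq:lp}
\begin{aligned}
\max_{x,q\ge0}\ &\sum_{i,p}r_{ip}x_{ip}\\
\text{s.t.}\ &\sum_px_{ip}\le\lambda_i,\qquad\sum_ix_{ip}\le\mu_p,\\
&x_{ip}\le\mu_pq_i,\qquad\sum_{i:c(i)=c}(q_i-\delta_c\lambda_i)\le0 .
\end{aligned}
\end{equation}
For one type and one pool, the last two constraints limit the fraction of jobs served on spot to $\mu\delta$. This is the quantity in the cost $k-(k-1)\mu\delta$ of \cite{source}.

\begin{theorem}\label{thm:poisson}
For unit jobs and independent Poisson streams, an optimal solution of \eqref{eq:lp} yields a policy that meets every delay target and earns at least $1-1/e$ of the optimal savings rate. For every $\eta>0$, approximating the optimal rate within $1-1/e+\eta$ is NP-hard.
\end{theorem}

The idea is to use on-demand departures to make the queues exactly independent, even though they share pools.

\begin{proof}
For a feasible policy, let $x_{ip}$ be the expected rate of $(i,p)$ services over $[0,t]$, and let $q_i$ be the time-average expected queue length of type $i$. The first two constraints are immediate. The third holds because such services occur at rate at most $\mu_p$, and only while queue $i$ is nonempty. Limit points as $t\to\infty$ also satisfy the fourth. So \eqref{eq:lp} bounds the optimal rate from above.

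Take an optimal $(x,q)$ and put $x_i=\sum_px_{ip}$. Types with $x_i=0$ always run on-demand. For the others $q_i>0$, and the policy is as follows.
\begin{enumerate}
\item Admit a job of type $i$ with probability $x_i/\lambda_i$, and otherwise run it on-demand.
\item When an instance of pool $p$ arrives, each waiting job of type $i$ requests it independently with probability $x_{ip}/(\mu_pq_i)$. The requester with the largest $r_{ip}$ gets it, with ties broken by order of arrival.
\item If a waiting job of type $i$ currently wins instances at rate $s$, send it on-demand at rate $x_i/q_i-s$.
\end{enumerate}
The job makes requests at total rate $x_i/q_i$, so the rate in step 3 is nonnegative. It is easy to compute, since the job wins exactly when it requests and no job ahead of it does.

Each waiting job of type $i$ now leaves at rate exactly $x_i/q_i$ in every state, and jobs leave one at a time. The queue lengths thus have the generator of independent $M/M/\infty$ queues. In steady state they are independent Poisson variables with means $q_i$, so the delay targets hold.

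Poisson arrivals see time averages. An instance of pool $p$ therefore receives independent Poisson numbers of requests from the different types, with means $x_{ip}/\mu_p$. Put $z(a)=\sum_{i:r_{ip}>a}x_{ip}/\mu_p\le1$. The expected saving from this instance is
\[
\int_0^\infty\!\big(1-e^{-z(a)}\big)\,da\ge\gamma\int_0^\infty\! z(a)\,da=\frac{\gamma}{\mu_p}\sum_ir_{ip}x_{ip}.
\]
Multiplying by $\mu_p$ and summing over $p$ proves the guarantee.

For hardness, read the arrival probabilities in the proof of Theorem \ref{thm:hard} as Poisson rates, and allow $|\U|$ waiting jobs on average. In the YES case each single-slot queue is full with probability $1/(1+\zeta)$, so the savings rate is $\mu/(1+\zeta)$. In the NO case, \eqref{eq:cover} bounds the rate by $\mu(\gamma+2\zeta)$.
\end{proof}

\begin{remark}
In this setting the barrier fades at high target delays. Route each instance of pool $p$ to type $i$ with probability $x_{ip}/\mu_p$, admit jobs as in step 1, and cap queue $i$ at $N_i=\lfloor2\lambda_i\delta_{c(i)}\rfloor$. Each queue in use is an $M/M/1/N_i$ queue at load one. Its length is uniform on $\{0,\dots,N_i\}$, so the policy is feasible and has ratio at least $\min_iN_i/(N_i+1)$.
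\end{remark}

\section{Related Work}

The trade-off between cost and average delay for a job stream comes from \cite{source}. Preemptible jobs with deadlines are studied one job at a time in \cite{cantbelate,ross}, and across regions in \cite{skynomad}. The systems in \cite{cantbelate,skynomad} account for switching overheads, which we do not model.

The optimal online policy was studied as a benchmark for matching with independent arrivals in \cite{ppsw}. For Poisson arrivals with one impatient side, \cite{aouad} obtains $1-1/e$ and \cite{amani} improves on it. For general graphs, \cite{arnosti} obtains a tight $1/2$ against an omniscient benchmark. In these three works patience is exogenous. Here it is a decision under a budget, and Theorem \ref{thm:hard} shows that $1-1/e$ then cannot be beaten. The linear program and the requests in Theorem \ref{thm:poisson} follow this line of work, and discarding in order to control correlations appears in \cite{bdm}.

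For arbitrarily correlated inputs, nested simulation has been used for optimal stopping \cite{chengoldberg}, for packing programs and bounded-degree matching \cite{ccg}, and for convex multistage programs \cite{zhang}. We share their idea of evaluating a policy only on the histories that are needed. Their guarantees do not cover indivisible preemptible jobs with delay budgets and an unbounded number of competitors per instance.

Random priorities originate in the Ranking algorithm \cite{kvv} and its weighted form \cite{agkm}, extended to matroid rank valuations in \cite{hathcock}. The split \eqref{eq:split} follows \cite{djk}, and the bid density $1/(v-b)$ is familiar from first-price auctions \cite{st}. Guarantees that lose $1-1/e$ on a submodular gain and nothing on a linear cost appear in \cite{svw}. What we add is the combination of random priorities with adaptively chosen waiting, the reduction of long jobs to block plans, and the pessimistic forecast that keeps the nesting depth constant.

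\section{Final Thoughts}

With a common spot price, free switching and a simulator, $1-1/e$ is the best fraction of the optimal savings that a polynomial-time scheduler can guarantee under average delay constraints, up to an arbitrarily small additive error and unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The nested simulation in Lemma \ref{lem:compute} is too slow to deploy. However, Theorem \ref{thm:bids} accepts any good single-job planner, so learned planners can be used in its place. It remains open whether the additive error can be removed for renewal pools, and whether price tiers and switching overheads can be handled under general inputs at the same ratio.

\end{document}
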